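# Minimax rates for the partial copula and the partial Kendall's tau in linear models with many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial copula and the partial Kendall's tau describe the dependence between two responses after adjustment for covariates. With one covariate and smooth location-scale models, both can be estimated at rate $n^{-1/2}$, whether or not the conditional copula varies with the covariate. We show that the two cases separate when the number $p\le n$ of covariates grows. We consider linear models with Gaussian covariates, in which each error is independent of the covariates and has an arbitrary continuous distribution function.

If the conditional copula is unrestricted, the minimax rate for the partial copula is $p^{1/4}n^{-1/2}+(p/n)^{3/4}$, up to logarithmic factors. For the partial Kendall's tau it is $p^{1/4}n^{-1/2}+p/n$, up to a factor $n^{o(1)}$. For both, the rate $n^{-1/2}$ is uniformly attainable if and only if $p$ is bounded. If the conditional copula is constant, the rate for Kendall's tau improves to $n^{-1/2}+(p/n)^{3/2}$, up to logarithmic factors, so that nearly $n^{2/3}$ covariates can be removed at no first-order cost. The estimators involve exhaustive searches, and no claim of computational efficiency is made.

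**MSC subject classifications:** Primary 62G05, 62H20; secondary 62C20, 62J05.

**Keywords and phrases:** Conditional copula, many covariates, minimax rate, partial copula, partial Kendall's tau, simplifying assumption, weak regularity lemma.

## 1. Introduction

Let $Y_1,Y_2$ be two responses and $X$ a vector of $p$ covariates. The classical measure of their dependence, adjusted for $X$, is Pearson's partial correlation coefficient. It is the correlation of the errors in

$$Y_1=\beta_1^\top X+\varepsilon_1,\qquad Y_2=\beta_2^\top X+\varepsilon_2. \tag{1.1}$$

Under joint normality the price of the adjustment is known exactly: $p$ covariates cost $p$ observations (Fisher, 1924).

Away from normality one prefers measures based on copulas. If $C_x$ is the copula of $(Y_1,Y_2)$ given $X=x$, then $\bar C=\mathsf E\,C_X$ is the partial copula (Bergsma, 2011; see also Spanhel and Kurz, 2016). Its Kendall's tau $\bar\tau$ is the partial Kendall's tau of Gijbels, Omelka and Veraverbeke (2015a). For one covariate, location-scale margins and suitable smoothness, these authors proved that $\bar C$ and $\bar\tau$ can be estimated at rate $n^{-1/2}$. They did not need the *simplifying assumption* that $C_x$ is free of $x$. Its failure altered the limit distribution but not the rate.

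We determine the price of the adjustment when there are many covariates. We work in model (1.1), with Gaussian $X$ of unknown mean and covariance. Each error is independent of $X$ and has a continuous distribution function. No densities, moments or derivatives of the copula are assumed. Table 1 summarizes the results.

**Table 1.** *Minimax rates in model (1.1) with Gaussian covariates, for $1\le p\le n$. The first and third rates hold up to logarithmic factors, the second up to a factor $n^{o(1)}$.*

| Target | Conditional copula | Minimax rate | Range of the rate $n^{-1/2}$ |
|---|---|---|---|
| $\bar C$ | unrestricted | $p^{1/4}n^{-1/2}+(p/n)^{3/4}$ | bounded $p$ only |
| $\bar\tau$ | unrestricted | $p^{1/4}n^{-1/2}+p/n$ | bounded $p$ only |
| $\bar\tau$ | free of $x$ | $n^{-1/2}+(p/n)^{3/2}$ | $p\le n^{2/3}$, up to logarithms |

The contrast has a simple explanation. Regard the Kendall's tau of the residuals as a function of the trial coefficients. Under the simplifying assumption, this function can be rough only if the error law is rough, and a rough error law makes the coefficients easier to estimate. We show that the function is always nearly quadratic at the resolution with which the coefficients can be found. Without the assumption it can have kinks at places that reveal nothing about the true coefficients, and it is merely Lipschitz.

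For a general Lipschitz functional of a $p$-dimensional normal mean, the plug-in rate $\sqrt{p/n}$ cannot be improved (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Here it can. Whatever the conditional copula is, the function depends, up to a small error, only on about $\sqrt p$ linear forms and three inner products of the coefficients. These forms can be found from the data.

Most earlier work on residual copulas uses the simplifying assumption and smoothness conditions. See Gijbels, Omelka and Veraverbeke (2015b), Portier and Segers (2018), and Zhao, Gijbels and Van Keilegom (2020). The general result of Neumeyer and Omelka (2023) asks for margins estimated at rate $o_P(n^{-1/4})$ or better, which in a regular linear model means $p=o(\sqrt n)$. Residual empirical processes with growing $p$ and a smooth error density were studied by Mammen (1996) and Chen and Lockhart (2001). Lin et al. (2024) reach $p\approx n^{2/3}$ by the jackknife, for three times differentiable estimating equations and functionals. The last row of Table 1 gives this exponent for a discontinuous kernel and arbitrary continuous margins, with a matching lower bound. We know of no published minimax rates for $\bar C$ or $\bar\tau$ with growing $p$.

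Section 2 states the model, Section 3 constructs the estimators, and Section 4 contains the results. Section 5 discusses their limits. The proofs are in Appendices A–D and the auxiliary results in Appendix E.

## 2. Partial copula and partial Kendall's tau under linear adjustment

We observe $n$ independent copies of $(X,Y_1,Y_2)$ from (1.1), with $1\le p\le n$. The assumptions are the following.

- **(X)** $X\sim\mathcal N_p(\mu,\Sigma)$, with $\mu$ and the nonsingular matrix $\Sigma$ unknown.
- **(F)** For each $j=1,2$, the error $\varepsilon_j$ is independent of $X$ and has a continuous distribution function $F_j$.
- **(S)** The pair $\varepsilon=(\varepsilon_1,\varepsilon_2)$ is independent of $X$.

Let $\mathcal P$ be the set of laws satisfying (X) and (F). In $\mathcal P$ the conditional copula is an arbitrary measurable function of $x$. Let $\mathcal P^S\subset\mathcal P$ be the subset on which the simplifying assumption (S) also holds.

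Write $H$ for both the law and the distribution function of $\varepsilon$. The conditional probability transform of $Y_j$ is $F_j(\varepsilon_j)$, so $\bar C$ is the copula of $H$. With primes denoting independent copies,

$$\bar\tau=4\iint\bar C\,d\bar C-1=\mathsf E\,s(\varepsilon-\varepsilon'),\qquad s(y)=\operatorname{sgn}(y_1)\operatorname{sgn}(y_2).$$

For a model $\mathcal Q$ the minimax risks are

$$R_C(\mathcal Q)=\inf_{\hat C}\sup_{\mathcal Q}\mathsf E\|\hat C-\bar C\|_\infty,\qquad R_\tau(\mathcal Q)=\inf_{\hat\tau}\sup_{\mathcal Q}\mathsf E|\hat\tau-\bar\tau|.$$

Estimators may be randomized. We put $L=\log n$ and $Q_j(\lambda)=\sup_t\{F_j(t+\lambda)-F_j(t)\}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $n$ is assumed to exceed an absolute constant.

## 3. Estimation of the partial copula and the partial Kendall's tau

The sample is divided into at most eight folds of equal even size $2m$, discarding fewer than sixteen observations. Final estimates are truncated to $[-1,1]$ and are set to zero if a step below is undefined. All choices are semialgebraic in the data and can therefore be made measurably.

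### 3.1. Pilot estimators of the coefficients

The pilots are based on minimum distance from independence (see Brown and Wegkamp, 2002), with a distance of Hellinger type.

Let $Y$ consist of $d\in\{1,2\}$ of the responses, with $d\times p$ coefficient matrix $\beta$. Let $P$ be the law of $(X,Y)$ and $P^b$ the law of $(X',Y+b(X'-X))$. If the corresponding error vector is independent of $X$, then $P^\beta=P$. For an integer $M\ge1$ put

$$\rho_M(P,\tilde P)^2=\sup\sum_{k=1}^M\Big(\sqrt{P(S_k)}-\sqrt{\tilde P(S_k)}\Big)^2,\qquad S_k=\{(x,y):y-Bx\in A_k,\ u^\top x\in I\}.$$

The supremum runs over all matrices $B$, vectors $u$, intervals $I$ and disjoint rectangles $A_1,\dots,A_M\subset\mathbb R^d$. A rectangle is a product of intervals, possibly empty or unbounded.

In a given fold, let $P_m$ and $P_m^b$ be the empirical laws of $(X_i,Y_i)$ and of $(X_{m+i},Y_i+b(X_{m+i}-X_i))$, for $i\le m$. With a sufficiently large absolute constant $c_0\ge1$, define

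$$\delta=c_0\sqrt{(p+M)L/n},\qquad \mathcal B=\{b:\rho_M(P_m,P_m^b)\le2\delta\}. \tag{3.1}$$

Take the smallest closed ball containing $\mathcal B$ in the norm $\|b\hat\Sigma^{1/2}\|_F$, where $\hat\Sigma$ is the sample covariance matrix of $X$ in the fold. Its centre is the *pilot estimate* and its radius is the *pilot radius*.

### 3.2. Estimation without the simplifying assumption

Let $p\ge16$. Smaller $p$ is covered by Proposition 1 below. We use eight folds and $d=M=1$.

*Step 1: pilots.* Standardize the covariates by the sample mean and covariance matrix of the first fold. From six further folds, one for each pair $(j,r)$, compute pilot estimates $b_{jr}$ of $\beta_j$, for $j=1,2$ and $r=0,1,2$. Let $\sigma_j$ be twice the largest of the three radii for response $j$. Put $\tilde a_{jr}=(b_{jr}-b_{j0})/\sigma_j$, or $\tilde a_{jr}=0$ if $\sigma_j=0$.

*Step 2: the residual surface.* For $a$ in $\mathcal A=\{(a_1,a_2)\in\mathbb R^p\times\mathbb R^p:|a_1|,|a_2|\le1\}$, let $R^a$ be the residual vector with components $Y_j-(b_{j0}+\sigma_ja_j)^\top X$. According to the target, put

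$$\Psi(a)=\mathsf E\,s(R^a-R'^a)\qquad\text{or}\qquad\Psi(a)=\mathsf P(R^a\le t), \tag{3.2}$$

with the pilots held fixed. Let $\Psi_n(a)$ be the sample Kendall's tau or the empirical distribution function computed from the last fold.

*Step 3: a subspace.* For an orthogonal matrix $O$ write $Oa=(Oa_1,Oa_2)$. Among the subspaces $V\subset\mathbb R^p$ of dimension at most $2\lceil\sqrt p\rceil$, choose $\hat V$ to minimize

$$\operatorname{osc}(V)=\sup\{|\Psi_n(Oa)-\Psi_n(a)|:\ a\in\mathcal A,\ O\text{ orthogonal and fixing }V\text{ pointwise}\}.$$

*Step 4: matching.* Let $\Pi$ be the orthogonal projection on $\hat V$, and $\Pi^\perp=I-\Pi$. Choose $\hat a\in\mathcal A$ to minimize

$$\Gamma(a)=\sum_j|\Pi(a_j-\tilde a_{j1})|^2+\sum_{j,l}\big|a_j^\top\Pi^\perp a_l-\tilde a_{j1}^\top\Pi^\perp\tilde a_{l2}\big|.$$

The estimate is $\Psi_n(\hat a)$. We call it $\hat\tau_n$ for the first surface in (3.2), and $\hat H(t)$ for the second.

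To pass to the copula, compute $\hat H(t)$ for all $t\in\mathcal T_1\times\mathcal T_2$. Here $\mathcal T_j$ consists of $+\infty$ and the points $Y_{ji}-b_{j0}^\top X_i+k\delta\sigma_j$, with $i$ in the last fold and $k$ an integer with $|k|\le n^2$. Let $t_1(u)\in\mathcal T_1$ minimize $|\hat H(t_1,\infty)-u|$, and define $t_2(u)$ likewise. Put

$$\hat C_n(u_1,u_2)=\hat H(t_1(u_1),t_2(u_2)).$$

### 3.3. Estimation under the simplifying assumption

Put $q=\max(p,\lceil n^{3/5}\rceil)$ and adjoin $q-p$ artificial independent standard normal covariates. Use three folds, with $d=2$, $M=q$, and $q$ in place of $p$ in (3.1).

Let $b^{(1)},b^{(2)}$ be the pilot estimates from two folds. Let $\tau_n(b)$ be the sample Kendall's tau of the residuals $Y_i-bX_i$ in the third. Compute

$$2\,\tau_n\Big(\frac{b^{(1)}+b^{(2)}}2\Big)-\frac{\tau_n(b^{(1)})+\tau_n(b^{(2)})}2. \tag{3.3}$$

This is a form of the half-sample jackknife. The estimator $\hat\tau_n^S$ is the average of (3.3) over the three choices of the third fold.

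## 4. Theoretical results

### 4.1. Results without the simplifying assumption

**Theorem 1.** *Under (X) and (F), for $1\le p\le n$,*

$$\frac{p^{1/4}}{\sqrt n}+\frac1{\sqrt L}\Big(\frac pn\Big)^{3/4}\ \lesssim\ R_C(\mathcal P)\ \lesssim\ L^{3/2}\frac{p^{1/4}}{\sqrt n}+\Big(\frac{pL}n\Big)^{3/4}.$$

*For $p\ge16$ the upper bound is attained by $\hat C_n$. The lower bound already holds for estimating the partial Blomqvist's beta $4\bar C(\frac12,\frac12)-1$.*

**Theorem 2.** *Under (X) and (F), for $1\le p\le n$,*

$$\frac{p^{1/4}}{\sqrt n}\ \lesssim\ R_\tau(\mathcal P)\ \lesssim\ L^{3/2}\frac{p^{1/4}}{\sqrt n}+\frac{pL}n.$$

*For $p\ge16$ the upper bound is attained by $\hat\tau_n$. Moreover, for every $\nu>0$ there are $c_\nu>0$ and $n_\nu$ such that*

$$R_\tau(\mathcal P)\ge c_\nu\,n^{-\nu}\,\frac pn\qquad\text{for all }n\ge n_\nu,\ 1\le p\le n.$$

For bounded $p$ the logarithms can be removed.

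**Proposition 1.** *Under (X) and (F), $R_C(\mathcal P)+R_\tau(\mathcal P)\lesssim\sqrt{p/n}$.*

Together with the lower bounds this gives an exact criterion.

**Corollary 1.** *Under (X) and (F), along any sequence $p=p_n\le n$, each of $R_C(\mathcal P)$ and $R_\tau(\mathcal P)$ is $O(n^{-1/2})$ if and only if $p_n$ is bounded.*

**Remark 1.** The term $p^{1/4}/\sqrt n$ in both theorems, and the last bound of Theorem 2, persist when $\mu,\Sigma,F_1,F_2$ and $\beta_1$ are known. They are caused by the variation of the conditional copula. The term $(p/n)^{3/4}$ is not: its lower bound uses only laws in $\mathcal P^S$.

### 4.2. Results under the simplifying assumption

Let $\tau_n^{(or)}$ be the sample Kendall's tau of the unobserved errors.

**Theorem 3.** *Under (X), (F) and (S), for $1\le p\le n$,*

$$\sup_{\mathcal P^S}\mathsf E\big|\hat\tau_n^S-\tau_n^{(or)}\big|\lesssim L^{7/2}\Big\{\Big(\frac pn\Big)^{3/2}+n^{-3/5}\Big\}, \tag{4.1}$$

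*and*

$$\frac1{\sqrt n}+\frac1{\sqrt L}\Big(\frac pn\Big)^{3/2}\ \lesssim\ R_\tau(\mathcal P^S)\ \lesssim\ \frac1{\sqrt n}+L^{7/2}\Big(\frac pn\Big)^{3/2}.$$

Suppose that $p=o(n^{2/3}L^{-7/3})$, and put $U_{ji}=F_j(\varepsilon_{ji})$. Then (4.1) and the Hoeffding decomposition give, uniformly over $\mathcal P^S$,

$$\sqrt n(\hat\tau_n^S-\bar\tau)=\frac1{\sqrt n}\sum_{i=1}^n\big[8\bar C(U_{1i},U_{2i})-4U_{1i}-4U_{2i}+2-2\bar\tau\big]+o_P(1).$$

For one covariate and under smoothness conditions, this representation is the simplified case of Theorem 4 of Gijbels, Omelka and Veraverbeke (2015a).

## 5. Conclusion and Discussion

In linear models with Gaussian covariates, the simplifying assumption changes the rate at which adjusted dependence can be learned. For example, when $p\asymp\sqrt n$ the minimax rate for the partial Kendall's tau is $n^{-1/2}$ with the assumption. Without it the rate is $n^{-3/8}$, up to logarithms.

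The lower bounds carry over to every larger model, including location-scale models and any class of covariate laws that contains the Gaussian ones. The upper bounds use the rotation invariance of the Gaussian law, and we do not know the rates for other designs.

The conditional copulas that produce the term $p^{1/4}/\sqrt n$ are singular. The theorems do not determine the rates when uniform bounds are imposed on the derivatives of $C_x$. They also leave open the exact subpolynomial factors, the rate for the partial Spearman's rho, and what can be achieved in polynomial time.

## Appendix A: Properties of the pilot estimators

"With high probability" means with probability $1-O(1/n)$, uniformly over the model. The estimators are bounded, so the exceptional events add $O(1/n)$ to the risks. The upper bounds in Theorems 1–3 are trivial unless $\delta$ is below a small absolute constant, which we assume from now on.

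For finite measures on $\mathbb R^d$ put

$$d_M(\alpha,\alpha')^2=\sup\sum_{k=1}^M\Big(\sqrt{\alpha(A_k)}-\sqrt{\alpha'(A_k)}\Big)^2,$$

where the supremum is over disjoint rectangles. This is a translation invariant pseudometric. Its square is jointly convex and positively homogeneous.

Let $H_w$ be the law of $\varepsilon+w$, and $D(w)=d_M(H,H_w)$. Then

$$D(-w)=D(w),\qquad D(w+w')\le D(w)+D(w'),\qquad Q_j(|w_j|)\le2D(w). \tag{A.1}$$

The last inequality follows by taking the single rectangle $\{y:y_j\le t\}$.

In the next lemma, $\varepsilon$ and $H$ refer to the $d$ responses in use.

**Lemma A.1.** *Assume (X), and let $\varepsilon$ be independent of $X$. With high probability, $\mathcal B$ is bounded and contains $\beta$, and every $b\in\mathcal B$ satisfies the following.*

*(a) $D((b-\beta)\Sigma^{1/2}u)\lesssim\delta$ for all $|u|\le1$.*

*(b) If $Y=Y_j$ and $\sigma=|(b-\beta)\Sigma^{1/2}|$, then $Q_j(\lambda\sigma)\lesssim\delta(\lambda+\delta)$ for all $\lambda\ge0$.*

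*Further, let $\hat b$ be the pilot estimate. On the event that it is defined, the joint law of $(\hat b-\beta)\Sigma^{1/2}O$ and the pilot radius is the same for every orthogonal $O$.*

*Proof.* The family of sets $S_k$ is preserved by the map $(x,y)\mapsto(\Sigma^{-1/2}(x-\mu),y-\beta x)$. We may therefore take $\mu=0$, $\Sigma=I$ and $\beta=0$. Rotating all $X_i$ then preserves the law of the data, rotates $\mathcal B$ and $\hat b$, and preserves the radius. This proves the last assertion.

Apply Lemma E.1 to the triples $(X_i,Y_i,X_{m+i})$. With high probability, $\rho_M(P_m,P)\le\delta$ and $\rho_M(P_m^b,P^b)\le\delta$ for all $b$. Then $\beta\in\mathcal B$, and $\rho_M(P,P^b)\le4\delta$ for all $b\in\mathcal B$.

(a) Fix a unit vector $u$ and $c\in[0,2]$. The weight $g_c(x)=\exp\{-(u^\top x-c)^2/2\}$ equals $\int_0^1\mathbb I\{g_c(x)>v\}\,dv$, a mixture of indicators of sets $\{u^\top x\in I\}$. Reweighting $\mathcal N(0,I)$ by $g_c$ gives $\mathcal N(cu/2,I-uu^\top/2)$, with normalizing constant $\mathsf Eg_c(X)=e^{-c^2/4}/\sqrt2$.

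Let $J_c$ be the law of $\varepsilon-bX+bX'$ when $X'$ has this reweighted law. Convexity and homogeneity give

$$\mathsf Eg_c(X)\;d_M(H,J_c)^2\le16\delta^2.$$

Since $J_c$ is the translate of $J_0$ by $cbu/2$, the triangle inequality gives $D(cbu/2)\lesssim\delta$. This is (a). By (A.1) it also shows that $\mathcal B$ is bounded, because $Q_j(\lambda)\to1$ as $\lambda\to\infty$.

(b) Let $\sigma>0$. By (a) and (A.1), $Q_j(\sigma)\lesssim\delta$. Under $P^b$ the response has law $F_j*\mathcal N(0,2\sigma^2)$, whose density is $\lesssim Q_j(\sigma)/\sigma$. Hence every interval $A$ of length $\lambda\sigma$ satisfies $\sqrt{\mathsf P(\varepsilon_j\in A)}\lesssim\sqrt{\lambda\delta}+\delta$. ∎

## Appendix B: Adjusting without the simplifying assumption

### Proof of the upper bounds in Theorems 1 and 2

By Proposition 1, proved below, we may assume $p\ge16$.

*The pilots.* The singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie within $\sqrt p+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Condition on the first fold. The standardized data again follow (1.1), with translated errors and the same $\bar C$, and we keep the same notation for them. With high probability,

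$$X=\mu+\Sigma^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I),\qquad|\mu|+\|\Sigma^{1/2}-I\|\lesssim\delta. \tag{B.1}$$

Also with high probability, all $|X_i|\le n$, and the norms defining the six pilots are within a factor two of the Euclidean norm.

Apply Lemma A.1 to each response separately. It gives $|b_{jr}-\beta_j|\le\sigma_j$. By minimality of the balls, one of the three sets $\mathcal B$ for response $j$ contains a point at distance at least $\sigma_j/8$ from $\beta_j$. Part (b) therefore yields

$$Q_j(\lambda\sigma_j)\lesssim\delta(\lambda+\delta),\qquad\lambda\ge0. \tag{B.2}$$

Define $a^*\in\mathcal A$ by $\beta_j=b_{j0}+\sigma_ja_j^*$, with $a_j^*=0$ if $\sigma_j=0$. Then $\Psi(a^*)$ is the target, $\bar\tau$ or $H(t)$.

*Treatment of $\Psi_n-\Psi$.* We claim that with high probability

$$e_n:=\sup|\Psi_n(a)-\Psi(a)|\lesssim\sqrt{L/n}+\begin{cases}\delta^{3/2}&\text{for the distribution function,}\\ \delta^2&\text{for Kendall's tau.}\end{cases} \tag{B.3}$$

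The supremum is over $a\in\mathcal A$, and also over $t$ in the first case. We condition on the first seven folds.

For the distribution function, consider the two set differences of $\{R^a\le t\}$ and $\{\varepsilon\le t\}$. By (F) and (B.2), each has probability at most

$$\sum_j\mathsf E\,Q_j\big(\sigma_j|(a_j-a_j^*)^\top X|\big)\lesssim\delta.$$

By Lemma E.1, their empirical and true probabilities differ by $O(\delta^{3/2})$, uniformly in $a$ and $t$. The empirical distribution function of $\varepsilon$ is within $O(\sqrt{L/n})$ of $H$, by the Vapnik–Chervonenkis inequality. This proves the first case.

For Kendall's tau, take an $n^{-3}$-net of $\mathcal A$ with $e^{O(pL)}$ points. For $a$ in the net consider the kernels

$$h_0=s(R^a-R'^a)-s(\varepsilon-\varepsilon'),\qquad h_j=\mathbb I\{|R_j^a-R_j'^a|\le\delta\sigma_j\},\quad j=1,2.$$

Given $(X,\varepsilon,X')$, the variable $\varepsilon'_j$ has law $F_j$. Thus (B.2) gives $\mathsf Eh_j\lesssim\delta^2$ for $j=1,2$, and

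$$\mathsf E\big(|h_l|\,\big|\,X,\varepsilon\big)\lesssim\delta\Big(1+\sum_j|(a_j-a_j^*)^\top X|\Big),\qquad l=0,1,2.$$

The right-hand side is sub-Gaussian with scale $O(\delta)$. The linear part of each of the three U-statistics is therefore $O(\delta\sqrt{x/n})$ with probability at least $1-2e^{-x}$. A degenerate U-statistic of order two with bounded kernel is $O(x/n)$ with probability $1-O(e^{-x})$ (Arcones and Giné, 1993, Proposition 2.3).

Take $x$ to be a large multiple of $pL$. Then all these U-statistics are within $O(\delta^2)$ of their means, simultaneously over the net.

Moving $a$ to the nearest net point changes the $j$th component of a residual difference by at most $\delta\sigma_j$. It thus changes $\Psi_n$ by at most twice the U-statistic of $h_1+h_2$, which is $O(\delta^2)$. It changes $\Psi$ by $O(\delta^2)$, by (B.4) below. Finally, $\Psi_n(a^*)-\Psi(a^*)=O(\sqrt{L/n})$ by Hoeffding's inequality. This proves (B.3).

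*Approximate invariance of $\Psi$.* For the distribution function put $W=X$ and

$$\phi_W(z)=\mathsf P\big(\varepsilon_j\le t_j+\sigma_j(z_j-a_j^{*\top}W),\ j=1,2\ \big|\ W\big).$$

For Kendall's tau put $W=(X-X')/\sqrt2$ and

$$\phi_W(z)=\mathsf E\Big[\prod_j\operatorname{sgn}\big\{\varepsilon_j-\varepsilon_j'-\sqrt2\,\sigma_j(z_j-a_j^{*\top}W)\big\}\ \Big|\ W\Big].$$

In both cases $\Psi(a)=\mathsf E\,\phi_W(a_1^\top W,a_2^\top W)$. By (F) and (B.2), $|\phi_W(z)-\phi_W(\tilde z)|\lesssim\delta(|z-\tilde z|+\delta)$. In particular,

$$|\Psi(a)-\Psi(\tilde a)|\lesssim\delta(|a-\tilde a|+\delta). \tag{B.4}$$

By (B.1), $W$ is an invertible affine function of a standard normal vector $\xi$, and replacing the arguments $a_j^\top W$ by $a_j^\top\xi$ changes $\Psi$ by $O(\delta^2)$. Convolving $\phi_W$ with a fixed smooth compactly supported density, rescaled to width $\delta$, changes it by $O(\delta^2)$ and makes it Lipschitz with constant $O(\delta)$.

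Lemma E.2 with $k=\lceil\sqrt p\rceil$ now supplies a subspace that is admissible in Step 3. Since $\hat V$ minimizes the oscillation,

$$\operatorname{osc}(\hat V)\lesssim\delta Lp^{-1/4}+\delta^2+e_n. \tag{B.5}$$

*Treatment of $\hat a$.* Condition on the first and last folds, the two folds with $r=0$, all pilot radii, and the lengths $|\Sigma^{1/2}(b_{jr}-\beta_j)|$. This fixes $a^*$, the grids $\mathcal T_j$ and all subspaces $\hat V$.

Put $e_{jr}=\tilde a_{jr}-a_j^*$ for $r=1,2$. By Lemma A.1, the four vectors $\Sigma^{1/2}e_{jr}$ are conditionally independent and have uniformly distributed directions. With high probability their lengths, which are fixed by the conditioning, are at most 2.

A uniform unit vector $u\in\mathbb R^p$ satisfies $\mathsf P(|u_1|>x)\le2e^{-px^2/2}$. Hence, for any $v$ conditionally independent of $e_{jr}$,

$$|v^\top e_{jr}|\lesssim|v|\sqrt{L/p}$$

with probability at least $1-n^{-10}$. Apply this to $e_{j1}$, with $v$ running through an orthonormal basis of $\hat V$ and the vectors $\Pi^\perp\tilde a_{l2}$. Apply it also to $e_{l2}$, with $v=\Pi^\perp a_j^*$. With high probability, simultaneously for the $O(n^6)$ grid points,

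$$\Gamma(\hat a)\le\Gamma(a^*)\lesssim\sqrt p\,\frac Lp+\sqrt{\frac Lp}\lesssim\frac L{\sqrt p}.$$

Consequently $|\Pi(\hat a_j-a_j^*)|^2\lesssim L/\sqrt p$. The Gram matrices $G$ and $G^*$ of the pairs $(\Pi^\perp\hat a_j)_j$ and $(\Pi^\perp a_j^*)_j$ satisfy $\|G-G^*\|\lesssim L/\sqrt p$.

Since $\dim\hat V^\perp\ge2$, these pairs can be written as $UG^{1/2}$ and $U^*G^{*1/2}$, with isometries $U,U^*:\mathbb R^2\to\hat V^\perp$. Choose an orthogonal $O$ that fixes $\hat V$ pointwise and satisfies $OU=U^*$. The inequality $\|G^{1/2}-G^{*1/2}\|\le\|G-G^*\|^{1/2}$ gives

$$|O\hat a-a^*|\lesssim\sqrt L\,p^{-1/4}.$$

With (B.4) and (B.5) we obtain

$$|\Psi_n(\hat a)-\Psi(a^*)|\le\operatorname{osc}(\hat V)+e_n+|\Psi(O\hat a)-\Psi(a^*)|\lesssim\delta Lp^{-1/4}+\delta^2+e_n. \tag{B.6}$$

As $\delta\asymp\sqrt{pL/n}$, this proves the upper bound in Theorem 2.

*Passing to the copula.* Each error $\varepsilon_{ji}$ in the last fold is within $\delta\sigma_j$ of $\mathcal T_j$. With high probability, the spacings of the uniform variables $F_j(\varepsilon_{ji})$ are $O(L/n)$. By (B.2), $F_j(\mathcal T_j)$ is therefore $O(\delta^2)$-dense in $[0,1]$.

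Let $e$ be the maximum of $|\hat H-H|$ over the grid. Then $|F_j(t_j(u))-u|\le2e+O(\delta^2)$. Copulas are 1-Lipschitz in each argument, so $\|\hat C_n-\bar C\|_\infty\le5e+O(\delta^2)$. Now (B.3) and (B.6) give the upper bound in Theorem 1. ∎

### Proof of Proposition 1

Let $P_n$ be the empirical law of the whole sample. Let $\Delta$ be the supremum of $|P_n-P|$ over intersections of two half-spaces of $\mathbb R^{p+2}$. This class has VC dimension $O(p)$, so $\mathsf E\Delta\lesssim\sqrt{p/n}$.

Choose $\hat b_j$ to minimize

$$\sup_{t,u,c}\big|P_n(Y_j-b^\top X\le t,\ u^\top X>c)-P_n(Y_j-b^\top X\le t)\,P_n(u^\top X>c)\big|.$$

The population criterion vanishes at $\beta_j$, so it is at most $6\Delta$ at $\hat b_j$.

With $\hat b_j$ held fixed, let $z_j=(\hat b_j-\beta_j)^\top(X-\mu)$ have standard deviation $v_j$. For every $t$ the population criterion is at least

$$\mathsf E\big[\{F_j(t+z_j)-F_j(t+z_j')\}\,\mathbb I\{z_j>0\ge z_j'\}\big]\gtrsim F_j(t+v_j)-F_j(t-v_j).$$

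Hence $Q_j(v_j)\lesssim\Delta$, and $\mathsf EQ_j(|z_j|)\lesssim\Delta$ by subadditivity. After a translation, the empirical distribution function $G_n$ of the residuals thus satisfies $\|G_n-H\|_\infty\lesssim\Delta$.

The empirical copula of the residuals is within $3\|G_n-H\|_\infty$ of $\bar C$. By Fubini's theorem, $4\int G_n\,dG_n-1$ is within $16\|G_n-H\|_\infty$ of $\bar\tau$. Neither estimator depends on the translation. ∎

## Appendix C: Adjusting under the simplifying assumption

Put $K(z)=\mathsf E\,s(\varepsilon-\varepsilon'+z)$ and $\Delta_wK(z)=K(z+w)-K(z)$. The function $K$ is even. The next result turns first-order information on $H$ into third-order information on $K$.

**Proposition C.1.** *Let $H$ have continuous margins, and let $0<\theta\le1/8$ and $M\ge\theta^{-3}$. If $D(u),D(v),D(w)\le\theta$, then*

$$\sup_z|\Delta_u\Delta_v\Delta_wK(z)|\lesssim\theta^3\log^2(1/\theta).$$

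*Proof.* By (A.1), $Q_j(|w_j|)\le2\theta$, and this is the only property of $w$ that we use. Splitting $\Delta_w$ into two coordinate differences, we may assume $w=(w_1,0)$.

Put $\alpha=H_{z+u}-H_z$ and $\alpha'=H_{-v}-H$. Then

$$\Delta_u\Delta_v\Delta_wK(z)=\iint\{s(y-y'+w)-s(y-y')\}\,\alpha(dy)\,\alpha'(dy').$$

Let $\pi=H_{z+u}+H_z+H_{-v}+H$. Cut the plane into $N=\lfloor1/(4\theta)\rfloor$ vertical strips of equal $\pi$-mass, which lies between $16\theta$ and $32\theta$. A strip of width $|w_1|$ has $\pi$-mass at most $8\theta$, so all $N$ strips are wider than $|w_1|$. The integrand therefore vanishes unless $y$ and $y'$ lie in the same or adjacent strips.

Choose a power of two $R\in(\theta^{-2}/2,\theta^{-2}]$. Let $x_i$ be the $d_{4R}$-distance between the restrictions of $H_{z+u}$ and $H_z$ to strip $i$. Define $x_i'$ in the same way from $H_{-v}$ and $H$. Since $4RN\le M$,

$$\sum_ix_i^2\le D(u)^2\le\theta^2,\qquad\sum_ix_i'^2\le D(v)^2\le\theta^2.$$

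For each pair of equal or adjacent strips, apply Lemma E.3 to each of the two terms of the integrand. For the first term, translate the restriction of $\alpha$ by $w$. By the Cauchy–Schwarz inequality, the sum of the resulting bounds is

$$\lesssim\log^2R\sum_{|i-l|\le1}\Big(\theta\,x_ix_l'+\frac{\theta^2}R\Big)\lesssim\theta^3\log^2(1/\theta).\qquad∎$$

### Proof of the upper bounds in Theorem 3

After adjoining the artificial covariates we have $p=M\ge n^{3/5}$. Hence $\delta\ge n^{-1/5}$ and $M\ge\delta^{-3}$. Put $\eta=\delta^3L^2$, which we may assume to be small.

*The scale of the pilot errors.* Put $B_r=\sqrt2(\beta-b^{(r)})\Sigma^{1/2}$ for $r=1,2$. For one fold, consider the planar set

$$\mathcal W=\{(b-\beta)\Sigma^{1/2}u:\ b\in\mathcal B,\ |u|\le1\}.$$

It is symmetric and star-shaped. By Carathéodory's theorem, every point of its closed convex hull is a sum of six points of $\mathcal W$. The pilot estimate lies in the closed convex hull of $\mathcal B$. Thus Lemma A.1 and (A.1) show that, with high probability,

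$$D(B_ru)\lesssim\delta\qquad\text{for }|u|\le1,\ r=1,2. \tag{C.1}$$

We work on the event (C.1), which depends only on the matrices $B_rB_r^\top$.

Let $A=(B_1B_1^\top+B_2B_2^\top)^{1/2}$ and $\Theta_r=A^+B_r$, where $A^+$ is the Moore–Penrose inverse. Then $B_r=A\Theta_r$ and $\|\Theta_r\|\le1$. Every $Av$ with $|v|\le1$ equals $B_1u_1+B_2u_2$ for some $|u_1|,|u_2|\le1$. Hence $D(Av)\lesssim\delta$.

Proposition C.1 and Lemma E.4 now give a symmetric matrix $\Lambda$, depending only on $A$ and $H$, such that

$$|K(Av)-\bar\tau-v^\top\Lambda v|\lesssim\eta(1+|v|)^3,\qquad\|\Lambda\|\lesssim\eta^{2/3}.$$

*The bias.* For each of the three coefficient matrices in (3.3), a difference of two residuals has the form $\varepsilon-\varepsilon'+A\Theta\xi$. Here $\Theta$ is $\Theta_1$, $\Theta_2$ or their mean. By (S), the standard normal vector $\xi$ is independent of $\varepsilon-\varepsilon'$.

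The conditional mean of the corresponding $\tau_n(b)$ is thus $\bar\tau+\operatorname{tr}(\Theta^\top\Lambda\Theta)+O(\eta)$. The conditional mean of (3.3) is

$$\bar\tau+\operatorname{tr}(\Theta_1^\top\Lambda\Theta_2)+O(\eta).$$

By Lemma A.1, we may replace $B_2$ by $B_2O$, with an independent uniformly distributed orthogonal matrix $O$, without changing the joint law of the pilots. This leaves $A,\Lambda,\Theta_1$ and the event (C.1) unchanged. Since $\mathsf E\{\operatorname{tr}(GO)\}^2=\|G\|_F^2/p$ for any fixed $G$, the expected absolute value of the trace on (C.1) is

$$\lesssim\eta^{2/3}p^{-1/2}\lesssim\eta.$$

*The stochastic error.* Given $(X,X',\varepsilon)$, the kernel $s(\varepsilon-\varepsilon'+A\Theta\xi)-s(\varepsilon-\varepsilon')$ is nonzero with probability $O(\delta(1+|\Theta\xi|))$, by (A.1). Its U-statistic therefore has conditional variance $O(\delta^2/n+\delta/n^2)=O(\eta^2)$.

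So (3.3) differs in mean absolute value by $O(\eta)$ from the Kendall's tau of the errors in the third fold. By the Hoeffding decomposition, the average of these three oracle statistics is within $O(1/n)$ of $\tau_n^{(or)}$ in $L_2$. This proves (4.1). The bound on $R_\tau(\mathcal P^S)$ follows from $\operatorname{var}(\tau_n^{(or)})\lesssim1/n$. ∎

## Appendix D: Lower bounds

Throughout, $X\sim\mathcal N(0,I)$, $u$ is uniform on the unit sphere, and $z=\sigma u^\top X$. We use Le Cam's method. Suppose the target takes one value on a first family of laws and another on a second. If the two mixtures over $u$ of the laws of the sample are within $1/2$ in total variation, the minimax risk is at least a quarter of the gap between the values.

### A family of conditional copulas

The construction borrows dithered quantization (Schuchman, 1964). Let $\zeta\sim\mathcal N(0,1)$ and $U,U^\circ\sim\mathcal U[0,1]$ be independent of each other and of $(X,S)$. Here $S\in\{0,1\}$ has $\mathsf P(S=1\mid X)=w(u^\top X)$, for a function $w$ chosen below. Put

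$$T=z+\zeta,\qquad Y_2=U+\lceil T-U\rceil,\qquad Y_1=SU+(1-S)U^\circ. \tag{D.1}$$

Then $\varepsilon_1=Y_1$ is uniform and independent of $X$. The variable $Y_2-T$ is uniform and independent of $(X,T)$. Hence $\varepsilon_2=Y_2-z$ is independent of $X$, with the smooth density $f$ of $\zeta+U$.

So (D.1) belongs to $\mathcal P$, with $\beta_1=0$ and $\beta_2=\sigma u$. Both errors have median $\frac12$. The data arise from $(X,T,S)$ by a randomization that does not depend on $u$, $\sigma$ or $w$.

We need three expansions, in which "affine" stands for a fixed affine function. They use the fact that the conditional mean of any bounded function of $T$ and the uniform variables has bounded second derivatives in $z$. The same holds for two independent copies.

First compare the events $\{U\le\frac12,\ Y_2\le\frac12+z\}$ and $\{U\le\frac12,\ Y_2\le\frac12\}$. Since $U$ is the fractional part of $Y_2$, they coincide for $0\le z<\frac12$. For $-\frac12<z<0$ they differ by $\{\frac12+z<Y_2\le\frac12\}$. Thus

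$$\mathsf P\big(\varepsilon_1\le\tfrac12,\ \varepsilon_2\le\tfrac12\ \big|\ z,\,S=1\big)=\text{affine}-f(\tfrac12)\max(-z,0)+O(z^2). \tag{D.2}$$

Next take two observations with $S=S'=1$. The signs of $\varepsilon_2-\varepsilon_2'$ and $Y_2-Y_2'$ differ when $Y_2-Y_2'$ lies between $0$ and $z-z'$. This event has probability $\gamma|z-z'|+O(|z-z'|^2)$, where $\gamma=\int f^2$.

On this event, either $\lfloor Y_2\rfloor=\lfloor Y_2'\rfloor$ or $|U-U'|\ge1-|z-z'|$. In the first case $s(Y-Y')=1$ and $s(\varepsilon-\varepsilon')=-1$. The second case has probability at most $|z-z'|^2$. Thus

$$\mathsf E[s(\varepsilon-\varepsilon')\mid z,z',\,S=S'=1]=\text{affine}-2\gamma|z-z'|+O(z^2+z'^2). \tag{D.3}$$

Finally, if $S=1$ and $S'=0$, the same conditional mean equals

$$\int\{2(y-\lfloor y\rfloor)-1\}\{2F_2(y-z)-1\}f(y-z)\,dy=\text{affine}+O(z^2). \tag{D.4}$$

It is zero if $S=S'=0$.

### The term $p^{1/4}/\sqrt n$

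Take $w\equiv1$, and compare $\sigma=0$ with $\sigma=cp^{1/4}/\sqrt n$ for a small constant $c$. By (D.2) and (D.3), both $\bar C(\frac12,\frac12)$ and $\bar\tau$ change by $\asymp\sigma$.

It remains to show that the laws of the sample of $(X,T)$ are close. This is the detection bound for Gaussian regression (see Ingster, Tsybakov and Verzelen, 2010), whose short proof we recall. For standard normal $\xi,\tilde\xi$ with correlation $\varrho$, and small $\sigma$,

$$\mathsf Ee^{\sigma^2\xi\tilde\xi}=\{(1-\sigma^2\varrho)^2-\sigma^4\}^{-1/2}\le e^{\sigma^2\varrho+O(\sigma^4)}.$$

The second moment of the mixture likelihood ratio is therefore at most

$$\mathsf E\,e^{n\sigma^2u^\top u'+O(n\sigma^4)}\le e^{n^2\sigma^4/(2p)+O(n\sigma^4)}=e^{O(c^4)}.$$

For small $c$ the total variation distance is below $1/2$.

### The term $p/n$

We may assume $\nu\le1/4$ and $p\ge\sqrt n$. Put $k=\lceil8/\nu\rceil$ and $\psi(x)=\mathsf E|x-\xi|$, with $\xi\sim\mathcal N(0,1)$.

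The function $\psi$ is not a polynomial on $[-1,1]$. Take its residual after projection on the polynomials of degree below $k$, in $L_2[-1,1]$ with the normal weight. Extend the residual by zero and rescale it. This gives a function $h$, depending only on $k$, with

$$|h|\le1,\qquad\mathsf E\,h(\xi)\xi^l=0\ \ (0\le l<k),\qquad\mathsf E\,h(\xi)\psi(\xi)>0.$$

Let $\sigma^2=cn^{-\nu}p/n$, and compare $w\equiv\frac12$ with $w=(1+\sigma h)/2$ in (D.1).

The conditional probabilities of the values of $(S,S')$ change by $O(\sigma)$, and these changes are orthogonal to the affine functions of $(z,z')$. By (D.3) and (D.4), $\bar\tau$ changes by

$$-\gamma\sigma^2\,\mathsf E\,h(\xi)\psi(\xi)+O(\sigma^3).$$

For $n\ge n_\nu$, this has absolute value at least $c_\nu n^{-\nu}p/n$.

We apply Lemma E.5 to $(X,T,S)$. Under $P_0$, let $(X,T)$ be standard normal and $S$ an independent fair coin. The two densities are

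$$\ell_u^0=e^{Tz-z^2/2},\qquad\ell_u^1=\ell_u^0\{1+\sigma(2S-1)h(u^\top X)\}.$$

Their second moments are $e^{O(\sigma^2)}$. With $t=n^{-\nu/2}$, small $c$ and large $n$, the condition on $pt^2$ in the lemma holds.

For unit vectors $u,\tilde u$ put $\xi=u^\top X$ and $\tilde\xi=\tilde u^\top X$. Then

$$\int r_ur_{\tilde u}\,dP_0=\sigma^2\,\mathsf E\,e^{\sigma^2\xi\tilde\xi}h(\xi)h(\tilde\xi).$$

The function $x^lh(x)$ is orthogonal to the polynomials of degree below $k-l$. Expand the exponential, and use Mehler's formula and $\mathsf E\xi^{2l}\le2^ll!$. For $|u^\top\tilde u|\le t$ and large $n$, the absolute value of the integral is at most

$$\sum_{l\ge0}(2\sigma^2)^l\,t^{\max(k-l,0)}\le(k+2)t^k\le n^{-3}.$$

Lemma E.5 now completes the proof of Theorem 2.

### The terms $(p/n)^{3/4}$ and $(p/n)^{3/2}$

We may assume $p\ge n^{1/3}$, since otherwise both terms are below $n^{-1/2}$. Let $\sigma^2=cp/n$, $\omega=5\sqrt L/\sigma$, $\beta_1=\sigma u$ and $\beta_2=0$. Let $\varepsilon$ be independent of $X$.

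We compare the standard bivariate normal law of $\varepsilon$ with the law having density $1+g$ with respect to it, where $g$ is one of

$$g_1(y)=\sqrt\sigma\,e^{-y_1^2/(2\sigma^2)}\sin(\omega y_1)\sin y_2,\qquad g_2(y)=\sigma\sin(\omega y_1+y_2).$$

*Closeness.* Let $P_0$ be the standard normal law of $(X,Y)$. The densities are $\ell_u^0=e^{Y_1z-z^2/2}$ and $\ell_u^1=\ell_u^0\{1+g(Y_1-z,Y_2)\}$. With $\tilde z=\sigma\tilde u^\top X$ and independent standard normal $\zeta_1,\zeta_2$,

$$\int r_ur_{\tilde u}\,dP_0=\mathsf E\big[e^{z\tilde z}\,g(\zeta_1+z,\zeta_2)\,g(\zeta_1+\tilde z,\zeta_2)\big].$$

For $\tilde u=u$ this is $O(\sigma^2)$, so both densities have second moment $e^{O(\sigma^2)}$.

Now let $|u^\top\tilde u|\le\frac12$. The law of $(z,\tilde z)$ weighted by $e^{z\tilde z}$ is a bounded multiple of a normal law with covariance matrix at least $\sigma^2I/4$. We can therefore split off an independent $\mathcal N(0,\sigma^2/4)$ variable from each of $z$ and $\tilde z$.

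Convolution with this law in the first argument reduces $\|g\|_\infty$ to at most $e^{-\omega^2\sigma^2/10}$. Hence the integral is $O(n^{-5})$. For small $c$, Lemma E.5 applies with $t=\frac12$.

*Separation.* For $\omega v\ge1$,

$$\int_0^\infty e^{-y^2/(2v^2)}\sin(\omega y)\,dy=v\,e^{-\omega^2v^2/2}\int_0^{\omega v}e^{x^2/2}\,dx\asymp\frac1\omega. \tag{D.5}$$

The function $g_1$ is odd in each argument, so it preserves the margins. By (D.5) it changes $\bar C(\frac12,\frac12)=H(0,0)$ by $\asymp\sqrt\sigma/\omega\asymp\sigma^{3/2}/\sqrt L$. This completes the proof of Theorem 1.

For $g_2$, let $\zeta,\zeta'$ be independent standard bivariate normal vectors, and $Z=\zeta-\zeta'$. Then

$$\bar\tau=\mathsf E\big[s(Z)\{1+g_2(\zeta)\}\{1+g_2(\zeta')\}\big].$$

The terms of degree zero and one in $g_2$ vanish by symmetry. Use $2\sin x\sin y=\cos(x-y)-\cos(x+y)$ and the independence of $\zeta+\zeta'$ and $Z$. This gives

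$$\bar\tau=-\frac{\sigma^2}2\,\mathsf E\sin(\omega|Z_1|)\;\mathsf E\sin|Z_2|.$$

By (D.5), $|\bar\tau|\asymp\sigma^2/\omega\asymp\sigma^3/\sqrt L$, whereas $\bar\tau=0$ under the standard normal law.

Finally, $R_\tau(\mathcal P^S)\gtrsim n^{-1/2}$ follows by comparing normal errors with correlations $0$ and $c/\sqrt n$. This completes the proof of Theorem 3. ∎

## Appendix E: Auxiliary results

The first lemma is a version for partitions of the relative deviation inequality of Vapnik and Chervonenkis.

**Lemma E.1.** *Let $P_m$ be the empirical law of $m\in[n/20,n]$ independent observations from a law $P$ on $\mathbb R^{2p+2}$. Consider all $M$-tuples of disjoint sets $S_k$ obtained, by a fixed Boolean rule, from $O(M)$ strict or weak inequalities, each comparing one of $O(1)$ arbitrary linear forms with an arbitrary threshold. With probability at least $1-1/n$, all such tuples satisfy*

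$$\sum_k\Big(\sqrt{P_m(S_k)}-\sqrt{P(S_k)}\Big)^2\lesssim\frac{(p+M)L}n.$$

*Proof.* Write $\rho(P_m,P)^2$ for the sum, and let $P_m'$ come from an independent sample. For a fixed tuple, $\mathsf E\rho(P_m',P)^2\le M/m$. Hence, for $x^2\ge8M/m$,

$$\mathsf P\{\sup\rho(P_m,P)>x\}\le2\,\mathsf P\{\sup\rho(P_m,P_m')>x/2\}.$$

Condition on the pooled sample. Linear forms order its $2m$ points, ties included, in $e^{O(pL)}$ ways. So the tuples label the points in $e^{O((p+M)L)}$ ways.

Fix a labelling, with pooled counts $N_k$ that include the complement of the sets. The counts split as $n_k+n_k'$ with probability

$$\binom{2m}m^{-1}\prod_k\binom{N_k}{n_k}\le(2m+1)\exp\Big\{-\sum_k\frac{(n_k-n_k')^2}{2N_k}\Big\}\le(2m+1)e^{-m\rho(P_m,P_m')^2/2}.$$

There are at most $(m+1)^M$ splits. A union bound completes the proof. ∎

The next proof uses the energy increment argument of the weak regularity lemma (Frieze and Kannan, 1999), in the Hilbert space form of Lovász and Szegedy (2007).

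**Lemma E.2.** *Let $\phi_x(z)$ be bounded and measurable on $\mathbb R^p\times\mathbb R^2$, and 1-Lipschitz in $z$. Put $\Phi(a)=\mathsf E\,\phi_\xi(a_1^\top\xi,a_2^\top\xi)$, with $\xi\sim\mathcal N_p(0,I)$. For every integer $k\ge2$ there is a subspace $V$ of dimension at most $2k$ such that*

$$|\Phi(Oa)-\Phi(a)|\lesssim\frac{\log k}{\sqrt k}$$

*for all $a\in\mathcal A$ and all orthogonal $O$ fixing $V$ pointwise.*

*Proof.* We may assume $\phi_x(0)=0$. Put $R=2\sqrt{\log k}$. Multiply $\phi_x$ by a cutoff that equals one on $[-R,R]^2$, vanishes outside $[-2R,2R]^2$, and has Lipschitz constant $O(1/R)$. Extend the product with period $4R$. The new function is $O(1)$-Lipschitz, and the normal tail bound shows that $\Phi$ changes by $O(k^{-1/2})$ on $\mathcal A$.

By Parseval's identity, its Fourier coefficients $c_\omega(x)$, $\omega\in\frac\pi{2R}\mathbb Z^2$, satisfy $\sum_\omega|\omega|^2|c_\omega(x)|^2\lesssim1$. Convolution with $\mathcal N_2(0,I/k)$ changes the function by $O(k^{-1/2})$ and multiplies $c_\omega$ by $e^{-|\omega|^2/(2k)}$.

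Consider the Hilbert space of square-integrable $\ell_2$-valued functions of $\xi$, and in it the elements

$$h=\big(|\omega|\,c_\omega(\xi)\big)_{\omega\ne0},\qquad f_a=\big(|\omega|^{-1}e^{-|\omega|^2/(2k)}e^{-i(\omega_1a_1+\omega_2a_2)^\top\xi}\big)_{\omega\ne0}.$$

Uniformly on $\mathcal A$,

$$\Phi(a)=\text{constant}+\langle h,f_a\rangle+O(k^{-1/2}).$$

We have $\|h\|\lesssim1$. The norm $\lambda=\|f_a\|$ does not depend on $a$, and $\lambda^2\lesssim R^2\log(R^2k)\lesssim\log^2k$.

Start with the zero subspace of the Hilbert space, and let $h_0$ denote the projection of $h$ on the current subspace. While some $a\in\mathcal A$ satisfies

$$|\langle h-h_0,f_a\rangle|>\lambda\|h\|/\sqrt k,$$

adjoin $f_a$. Each step raises $\|h_0\|^2$ by more than $\|h\|^2/k$. The process therefore stops after at most $k$ steps, having used points $a^{(i)}$.

Let $V$ be spanned by the components of these points. If $O$ fixes $V$ pointwise, the rotation invariance of $\xi$ gives

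$$\langle f_{a^{(i)}},f_{Oa}\rangle=\langle f_{Oa^{(i)}},f_{Oa}\rangle=\langle f_{a^{(i)}},f_a\rangle.$$

Hence $\langle h_0,f_{Oa}\rangle=\langle h_0,f_a\rangle$, and the stopping rule gives the result. ∎

**Lemma E.3.** *Let $\alpha_+,\alpha_-,\alpha_+',\alpha_-'$ be finite measures on $\mathbb R^2$ with continuous margins and combined mass $\lambda$. Put $\alpha=\alpha_+-\alpha_-$ and $\alpha'=\alpha_+'-\alpha_-'$. For $R=2^J$ with $J\ge1$,*

$$\Big|\iint s(y-y')\,\alpha(dy)\,\alpha'(dy')\Big|\lesssim J^2\Big\{\lambda\,d_{4R}(\alpha_+,\alpha_-)\,d_{4R}(\alpha_+',\alpha_-')+\frac{\lambda^2}R\Big\}.$$

*Proof.* Let $\pi$ be the sum of the four measures. Bisect each axis repeatedly into intervals of equal marginal $\pi$-mass, down to depth $J$. The pairs $(y,y')$ that share a finest interval in some coordinate contribute at most $2\lambda^2/R$.

For every other pair there are unique depths $k,l<J$ and a unique rectangle $A$ of these depths such that $y$ and $y'$ lie in opposite quarters of $A$. The contribution of $(k,l)$ is thus a sum of terms $\pm\alpha(B)\alpha'(B^{\mathrm{opp}})$, where $B$ runs over the quarters of the disjoint rectangles $A$.

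Rectangles with $\pi(A)\le\lambda/R$ contribute at most $\sum\pi(A)^2\le\lambda^2/R$. There are at most $R$ other rectangles, with at most $4R$ quarters. On these use

$$|\alpha(B)|\le\sqrt{2\lambda}\,\Big|\sqrt{\alpha_+(B)}-\sqrt{\alpha_-(B)}\Big|,$$

the same bound for $\alpha'$, and the Cauchy–Schwarz inequality. Summing over the $J^2$ pairs $(k,l)$ proves the lemma. ∎

The following is an inequality of Whitney type.

**Lemma E.4.** *Let $\phi:\mathbb R^2\to[-1,1]$ be even and measurable, and let $0<\eta\le1$. Suppose $|\Delta_u\Delta_v\Delta_w\phi|\le\eta$ everywhere, for all $|u|,|v|,|w|\le1$. Then there is a symmetric matrix $\Lambda$ with*

$$|\phi(v)-\phi(0)-v^\top\Lambda v|\lesssim\eta(1+|v|)^3\quad\text{for all }v,\qquad\|\Lambda\|\lesssim\eta^{2/3}.$$

*Proof.* Let $g$ be a smooth even density supported in the disc of radius $1/3$, and let $T$ denote convolution with $g*g*g$. Put $\tilde\phi=(3-3T+T^2)T\phi$. Then $\phi-\tilde\phi=(1-T)^3\phi$ is, up to sign, an average of third differences. It is therefore bounded by $\eta$.

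In a third derivative of $T\phi$, place one derivative on each factor $g$. Each differentiated factor integrates to zero, so the derivative is again an integral of third differences. Hence the third derivatives of $\tilde\phi$ are $O(\eta)$.

Taylor's formula for the even function $\tilde\phi$ gives the first bound. Evaluating that bound at $|v|=\eta^{-1/3}$ gives the second. ∎

Perturbations along a hidden direction that are almost uncorrelated for different directions are familiar from Diakonikolas, Kane and Stewart (2017). The last lemma converts this property into a bound in total variation, by a leave-one-out argument in the spirit of the cavity method.

**Lemma E.5.** *For unit vectors $u\in\mathbb R^p$, let $\ell_u^0,\ell_u^1$ be probability densities with respect to $P_0$, with second moments at most $e^\kappa$ for some $\kappa\le1$. Put $r_u=\ell_u^1-\ell_u^0$. Suppose that $pt^2\ge\max(4n\kappa,40L)$ and that*

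$$\Big|\int r_ur_{\tilde u}\,dP_0\Big|\le n^{-3}\qquad\text{whenever }|u^\top\tilde u|\le t.$$

*Then the two mixtures, over uniform $u$, of the $n$-fold product laws are within $O(n^{-1/2})$ in total variation.*

*Proof.* Change the observations from $\ell_u^0$ to $\ell_u^1$ one at a time. In a single step, the other $n-1$ observations $\mathcal D$ keep the same joint law with $u$. Let $u,\tilde u$ be conditionally independent draws from the posterior given $\mathcal D$. The $L_1$ distance created by the step is

$$\mathsf E\int\big|\mathsf E(r_u\mid\mathcal D)\big|\,dP_0\le\Big(\mathsf E\int r_ur_{\tilde u}\,dP_0\Big)^{1/2}.$$

Consider the reference law under which $u$ is uniform, $\mathcal D\sim P_0^{n-1}$ is independent of $u$, and $\tilde u$ is drawn from the same posterior kernel. Under it, $u$ and $\tilde u$ are independent. The density of the true law with respect to the reference law has second moment at most $e^{n\kappa}$. By the Cauchy–Schwarz inequality,

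$$\mathsf P(|u^\top\tilde u|>t)\le e^{n\kappa/2}\big(2e^{-pt^2/2}\big)^{1/2}\le2n^{-5}.$$

Since $|\int r_ur_{\tilde u}\,dP_0|\le4e$ always, each step costs $O(n^{-3/2})$. Summing over the $n$ steps proves the lemma. ∎

## References

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21** 1494–1542.

Bergsma, W. P. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.

Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica* **70** 2035–2051.

Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.* **29** 748–762.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. North-Holland.

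Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE FOCS* 73–84.

Fisher, R. A. (1924). The distribution of the partial correlation coefficient. *Metron* **3** 329–332.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

Gijbels, I., Omelka, M. and Veraverbeke, N. (2015a). Partial and average copulas and association measures. *Electron. J. Stat.* **9** 2420–2474.

Gijbels, I., Omelka, M. and Veraverbeke, N. (2015b). Estimation of a copula when a covariate affects only marginal distributions. *Scand. J. Statist.* **42** 1109–1126.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4** 1476–1526.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* **57** 351–386.

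Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lovász, L. and Szegedy, B. (2007). Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* **17** 252–270.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* **24** 307–335.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.* **1738** 85–277. Springer.

Neumeyer, N. and Omelka, M. (2023). Generalized Hadamard differentiability of the copula mapping and its applications. arXiv:2303.16260.

Portier, F. and Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* **166** 160–181.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* **12** 162–165.

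Spanhel, F. and Kurz, M. S. (2016). The partial copula: Properties and associated dependence measures. *Statist. Probab. Lett.* **119** 76–83.

Zhao, Y., Gijbels, I. and Van Keilegom, I. (2020). Inference for semiparametric Gaussian copula model adjusted for linear regression using residual ranks. *Bernoulli* **26** 2815–2846.
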